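# Edge-Only Lottery Circuits: The Exact Accuracy of Wide Random Transformers on Linear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Masks can build task-solving circuits inside a transformer with random weights. The Lottery Circuit Hypothesis links this ability to the pruning of individual weights, and bounds edge pruning through an additive surrogate. We determine what edge pruning achieves in the network itself. Our setting is a bias-free, pre-normalised transformer under zero ablation, on one-token tasks labelled by a Gaussian $p\times q$ matrix. For $N$ attention heads and at most $s$ edges, put $B=s\log(N^2/\max\{N,s\})$. If $q\to\infty$, $1\ll s\ll N^2$ and $B/(pq)\to R\in(0,\infty)$, the least held-out error in a sufficiently wide and deep Gaussian transformer converges to

$$\frac1\pi\arcsin(e^{-R}).$$

The lower bound holds for all weights chosen independently of the task, at every width and depth. A polynomial-time search matches it within any fixed tolerance, given residual width at least $s\log^2N$, head dimension at least $\min\{N,s\}\log^2N$, and growing depth. Two layers suffice when $s\ge N/\log N$. For a single answer pair, the result holds for every fixed linear concept. It then gives a sharp test of whether a circuit's size and accuracy could have come from random weights.

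## 1 Introduction

A small subgraph that solves a task is often read as a mechanism learned in pretraining. Anonymous (2026) call this the *provenance assumption*, and challenge it by finding accurate circuits in randomised transformers. Their most successful searches prune scalar weights. Their edge-only searches reach 51.2–92.6% accuracy on random weights, against at least 99% on pretrained weights.

Widely used discovery methods prune only edges (Conmy et al., 2023; Bhaskar et al., 2024), so it matters how far the edge-only figures could rise under a better search. The existing theory does not settle this. Proposition 3 of Anonymous (2026) bounds one margin when edges make independent additive contributions. Their Theorem 14 assumes a bound on the error of an additive approximation. Their Proposition 16 counts masks, without showing how much of that count is usable. In an actual transformer, edges share components, act only through complete paths, and interact through normalisation.

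We answer the question exactly for one-token linear tasks, with no additivity assumption. We make three contributions:

1. We bound the held-out accuracy of every circuit with $s$ edges, including circuits that use MLPs, for any weights independent of the task (Theorem 1).
2. We show that wide Gaussian transformers of growing depth attain this bound for all budgets $1\ll s\ll N^2$. A greedy search comes within any fixed tolerance (§3, Theorem 2).
3. In that regime, we identify the usable information in an edge mask. The usual mask count is sharp for $s\ge N$, and overstates it by up to a factor of two for smaller circuits (§4).

## 2 Related work and preliminaries

**Lottery tickets and mask granularity.** Weight pruning approximates target networks with logarithmic overparameterisation, and counting gives corresponding lower bounds (Pensia et al., 2020). Later work controls the sparsity of the subnetwork (Natale et al., 2024) and treats transformers without normalisation (Otsuka et al., 2026). For coarser masks, da Cunha et al. (2023) obtain polynomial overhead in convolutional networks, and Ferré et al. (2026) separate neuron pruning from weight pruning in one hidden layer. For residual-stream edges, Chen et al. (2026) prove that distinct faithful circuits exist, assuming locally linear readouts and no normalisation. We know of no earlier result that determines the optimal accuracy of edge masks in a random transformer.

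**Sparse regression codes.** Our search adapts the successive encoder of Venkataramanan, Sarkar and Tatikonda (2014) for the codes of Joseph and Barron (2012). That encoder repeatedly selects the Gaussian dictionary column best aligned with a residual, and reaches Shannon's distortion $e^{-2R}$. The greedy rule and the geometric amplitude schedule are theirs. Their analysis uses independent columns and adjustable real coefficients, and an edge mask supplies neither. Our contribution is to obtain the full rate from binary connections between shared heads, and to prove that no other circuit classifies better.

**Transformers and edge circuits.** The model has $L$ layers, each with $H$ heads and one MLP. Write $N=LH$, $d$ for the residual width and $d_h$ for the head dimension. There are no biases, and the MLP activation is arbitrary. Each head has query, key and value ports. Each MLP has one port, as does the output. The edge set $E$ joins the embedding and each component to all later ports.

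Under a mask $m_E\in\{0,1\}^E$, a port receives $\nu(z)$, where $z$ is the sum of its retained inputs. Here $\nu(z)=\sqrt d\,z/\|z\|$ and $\nu(0)=0$. This is zero ablation with RMS normalisation. *Gaussian weights* means that all attention and MLP entries are independent $\mathcal N(0,\sigma^2)$, for some $\sigma>0$.

**Linear tasks.** Fix orthogonal subspaces $\mathcal X,\mathcal W\subset\mathbb R^d$, identified with $\mathbb R^q$ and $\mathbb R^p$. A comparison consists of a one-token prompt with embedding $x\in\mathcal X$ and a readout $w\in\mathcal W$, representing the difference between two answer rows. These are independent uniform unit vectors. The margin $r(w,x)$ is the inner product of $w$ with the vector at the output port.

A matrix $T\in\mathbb R^{p\times q}$ supplies the labels. Unless stated otherwise, it has independent standard Gaussian entries and is independent of the weights. Define

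$$\operatorname{Err}(m_E)=\Pr_{w,x}\{r(w,x)\,w^\top Tx\le0\},\qquad \operatorname{Err}^*(s)=\min_{\|m_E\|_0\le s}\operatorname{Err}(m_E).$$

This is population error, so it measures held-out performance. When $p=1$, the task chooses between two fixed answers according to a linear concept. Logarithms are natural, and throughout

$$D=pq,\qquad n=\min\{N,s\},\qquad \lambda=\log\frac{N^2}{\max\{N,s\}},\qquad B=s\lambda. \tag{1}$$

## 3 Constructing edge-only circuits in random transformers

The construction uses only the value ports of heads. On one token, head $u$ applies $A_u=O_uV_u$ to its normalised input, where $V_u$ and $O_u$ are its value and output matrices. Every port we use receives either the embedding alone or a sum of head outputs. Common scale factors therefore cancel, and we may give $V_u$ entries of variance $1/d_h$ and $O_u$ entries of variance $1/d$.

**Stages.** Call a head *early* if it lies in the first $\lfloor L/2\rfloor$ layers, and *late* otherwise. Let $R$ be the limit of $B/D$. Fix a small $\gamma\in(0,1/10]$ and a large integer $J\ge4R$. For $0\le j<J$, set

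$$\beta=\frac RJ,\qquad \vartheta=1-2\beta,\qquad m_j=\Big\lfloor\frac{\gamma n\vartheta^j}{J}\Big\rfloor,\qquad k_j=\Big\lfloor\frac{(1-3\gamma)s}{Jm_j}\Big\rfloor. \tag{2}$$

Stage $j$ connects $m_j$ late heads to the output. Each reads a *feed* $\varphi$ made from $k=k_j$ early heads. Different stages use disjoint heads, assigned in advance.

**Fans for large budgets.** Suppose $s\ge N/\log N$. Give each stage a pool of $\lfloor\gamma n/J\rfloor$ early heads, all reading the embedding. Split the pool into $k$ equal groups, discarding any remainder. A feed connects one head from each group to the late head. Its linear map on $\mathcal X$ is

$$F_\varphi=k^{-1/2}(A_{u_1}+\dots+A_{u_k}).$$

Different feeds may share heads.

**Chains for small budgets.** Suppose $s<N/\log N$. We can no longer afford to connect a large pool to the embedding, but the $k_j$ are now bounded. Split the early layers into $\sum_jk_j$ equal consecutive bands, discarding any remainder, and give $k_j$ bands to stage $j$. A feed is a path from the embedding to the late head, passing through one head in each of those bands. Its linear map on $\mathcal X$ is

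$$F_\varphi=A_{u_k}\cdots A_{u_1}.$$

A chain is *available* if none of its heads has been used. Fans are always available. Both designs retain at most $\sum_jm_jk_j+2\gamma n\le s$ edges.

**Greedy selection.** Let $P_v$ be $\sqrt d$ times the projection of $O_v$ onto $\mathcal W$. This is a standard Gaussian $p\times d_h$ matrix. Put

$$G_v(\varphi)=P_vV_vF_\varphi\in\mathbb R^{p\times q},\qquad a=\sqrt{2R/(\gamma n)}.$$

Start from $T_0=T$. In stage $j$, each late head $v$ in turn takes the available feed $\varphi_v$ that maximises the Frobenius product $\langle T_j,G_v(\varphi)\rangle$. Then set

$$T_{j+1}=T_j-a\sum_{v\text{ in stage }j}G_v(\varphi_v).$$

For fans, the maximisation separates over groups. For chains, it examines at most $N^{k_j}$ paths. The search thus takes polynomially many arithmetic operations for fixed $R,\gamma,J$.

The margin of the resulting circuit has exactly the sign of

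$$\Phi(w,x)=a\sum_v\frac{w^\top G_v(\varphi_v)x}{\|F_{\varphi_v}x\|}. \tag{3}$$

Normalisation gives all late heads about the same amplitude, whatever the size of their feeds. Later stages spend about the same number of edges on fewer late heads, and so make finer corrections. This replaces the real coefficients of a regression code.

## 4 From edge budgets to held-out accuracy

**Theorem 1 (accuracy ceiling).** *Let $q\ge3$, $1\le s\le N^2$ and $0<\eta\le1/2$. In the setting of §2, for any fixed weights,*

$$\Pr_T\{\operatorname{Err}^*(s)\le\eta\}\le4e^{B+4s}\big(e\,q^2\sin^{q-2}(\pi\eta)\big)^p. \tag{4}$$

*If $p=1$, the same bound holds for every fixed $T\ne0$, with probability taken over Gaussian weights.*

**Theorem 2 (random weights attain the ceiling).** *In the setting of §2, take Gaussian weights and suppose that*

$$q\to\infty,\qquad s\to\infty,\qquad s/N^2\to0,\qquad B/D\to R\in(0,\infty),$$

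$$d\ge s\log^2N,\qquad d_h\ge n\log^2N.$$

*Assume either that $L\to\infty$, or that $L\ge2$ and $s\ge N/\log N$. Then*

$$\operatorname{Err}^*(s)\longrightarrow\frac1\pi\arcsin(e^{-R})\quad\text{in probability}. \tag{5}$$

*For every fixed $\varepsilon>0$, there are $\gamma,J$ for which the search of §3 comes within $\varepsilon$ of this limit with probability tending to one. If $p=1$, both conclusions hold for every fixed $T\ne0$, rescaled to norm $\sqrt q$.*

The search does not need to know $T$. Any $K\gg D$ labelled comparisons suffice (Appendix A.7).

**Accuracy has an exact cost.** At one bit of $B$ per task parameter, the optimal accuracy is $5/6$. At five bits it exceeds 99%. Once the width conditions hold, extra width does not change the limit. Neither does replacing the Gaussian weights by designed ones improve it, unless the design uses information about the task.

**Small circuits hold less information than the mask count suggests.** Proposition 16 of Anonymous (2026) bounds the logarithm of the number of masks by $s\log(e|E|/s)$, where $|E|=\Theta(N^2)$. For $N\le s\ll N^2$, this equals $B(1+o(1))$, and Theorem 2 shows that all of it is usable. For $s=N^\tau$ with $0<\tau<1$, it equals $(2-\tau+o(1))B$. The excess comes from edges that never reach the output.

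**The curve gives a sharp random-weight control.** Take $p=1$ and a fixed concept. Suppose a circuit in a pretrained model has $s$ edges and population error $\eta$. Then (4) bounds the probability that *any* search on Gaussian weights could match it. A failed run of one search algorithm gives no such guarantee.

Under the hypotheses of Theorem 2, this probability tends to zero for fixed $\eta$ below the limit in (5), and to one for fixed $\eta$ above it. In the latter case, size and accuracy do not distinguish the circuit from a random-weight construction. That construction changes no weight, so it leaves no pruning trace for a weight audit to find.

## 5 Conclusion

On one-token linear tasks, sparse edge masks in wide Gaussian transformers of growing depth are as accurate as the number of distinct circuits permits. A greedy search approaches this limit. The provenance problem therefore arises for edge-only discovery too, and in this setting its extent is known exactly.

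## References

Anonymous. The lottery circuit hypothesis: Sparse mechanisms from randomness. Submission to ICLR 2027, 2026.

A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and \*-functions in n-space. *Duke Mathematical Journal*, 43, 1976.

A. Bhaskar, A. Wettig, D. Friedman and D. Chen. Finding transformer circuits with edge pruning. *NeurIPS*, 2024.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

X. Chen et al. All circuits lead to Rome: Rethinking functional anisotropy in circuit and sheaf discovery for LLMs. arXiv:2605.12671, 2026.

A. Conmy et al. Towards automated circuit discovery for mechanistic interpretability. *NeurIPS*, 2023.

A. da Cunha, F. d'Amore and E. Natale. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. arXiv:2311.09858, 2023.

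D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.

A. Joseph and A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Transactions on Information Theory*, 58, 2012.

E. Natale, D. Ferré, G. Giambartolomei, F. Giroire and F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754, 2024.

H. Otsuka et al. The strong lottery ticket hypothesis for multi-head attention mechanisms. *AAAI*, 2026.

A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60, 2014.

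## A Theory: full statements and proofs

### A.1 Counting distinct circuits

**Lemma 3.** *For fixed weights and $1\le s\le N^2$, masks with at most $s$ edges compute at most $4e^{B+4s}$ distinct functions.*

*Proof.* There are at most $3N$ sources and $5N$ ports, so $|E|\le15N^2$. The number of masks is at most $(15eN^2/s)^s$.

For a second bound, delete the edges that lie on no retained path to the output. This leaves the function unchanged. Explore backwards using a queue of ports, starting with the output port. For each port, write the names of its retained sources and then a stop symbol. Add the ports of each newly encountered source to the queue.

The resulting string determines the remaining edges. It contains at most $s$ names and $3s+1$ stops, so there are at most $2^{4s+2}(3N)^s=4(48N)^s$ such strings. Take the smaller of the two bounds, and use $15e<48<e^4$. ∎

### A.2 How many tasks one function can solve

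All spheres carry their uniform probability measure. We use the following case of the rearrangement theorem of Baernstein and Taylor (1976). If $\kappa$ is bounded and nondecreasing, then $\int_A\int_{A'}\kappa(\langle t,x\rangle)\,dx\,dt$ does not decrease when the measurable sets $A,A'$ are replaced by concentric caps of the same measures.

Define $\psi(\eta)=-\log\sin(\pi\min\{\eta,1/2\})$. This function is nonnegative, nonincreasing and convex.

**Lemma 4.** *Let $q\ge3$ and let $f:S^{q-1}\to\mathbb R^p$ be measurable. Put $\epsilon_w=\Pr_x\{(w^\top f(x))(w^\top Tx)\le0\}$. Then*

$$\mathbb E_T\exp\big(p(q-2)\,\mathbb E_w\psi(\epsilon_w)\big)\le(eq^2)^p.$$

*Proof.* First consider a scalar function $g$ and a uniform unit vector $t$. Write $\epsilon(t)=\Pr_x\{g(x)\langle t,x\rangle\le0\}$. Then

$$1-\epsilon(t)\le\tfrac12+\int_{\{g>0\}}\operatorname{sgn}\langle t,x\rangle\,dx.$$

Fix $0<\eta\le1/2$, and suppose $A=\{t:\epsilon(t)\le\eta\}$ has measure $\mu>0$. Integrate over $A$, and rearrange $A$ and $\{g>0\}$ into caps centred at a pole $o$. Call the first cap $A^*$.

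Reflection in $x^\perp$ shows that $\int_{A^*}\operatorname{sgn}\langle t,x\rangle\,dt$ is nonnegative when $\langle x,o\rangle\ge0$, and nonpositive otherwise. Replacing the second cap by the hemisphere at $o$ can therefore only increase the integral. Hence

$$(\tfrac12-\eta)\mu\le\int_{A^*}\Big(\tfrac12-\frac{\angle(t,o)}\pi\Big)dt.$$

The mean angle over $A^*$ is thus at most $\pi\eta$. By Markov's inequality, at least a $1/(q+1)$ fraction of $A^*$ lies within angle $(1+1/q)\pi\eta$ of $o$.

A cap of radius $\alpha\le\pi/2$ has measure at most $\sin^{q-1}\alpha$. To see this, substitute $\sin u=\sin\alpha\sin u'$ in $\int_0^\alpha\sin^{q-2}u\,du$. Since $\alpha\mapsto\sin\min\{\alpha,\pi/2\}$ is concave and vanishes at zero, we get

$$\mu\le(q+1)(1+1/q)^{q-1}\sin^{q-1}(\pi\eta)\le e(q+1)\sin^{q-1}(\pi\eta).$$

Equivalently, $\Pr_t\{(q-1)\psi(\epsilon(t))\ge y\}\le e(q+1)e^{-y}$ for $y>0$. Integrating this tail gives

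$$\mathbb E_te^{(q-2)\psi(\epsilon(t))}\le1+e(q+1)(q-2)\le eq^2.$$

Now let $w_1,\dots,w_p$ be a uniform orthonormal basis. Jensen's inequality gives

$$\exp\big(p(q-2)\mathbb E_w\psi(\epsilon_w)\big)\le\mathbb E_{w_1,\dots,w_p}\prod_ie^{(q-2)\psi(\epsilon_{w_i})}.$$

For each fixed basis, the vectors $T^\top w_i$ are independent and have uniform directions. Apply the scalar bound to each factor. ∎

### A.3 Proof of Theorem 1

Fix a circuit, and let $f(x)$ be the projection of its output onto $\mathcal W$. If its error $\mathbb E_w\epsilon_w$ is at most $\eta$, then $\mathbb E_w\psi(\epsilon_w)\ge\psi(\eta)$ by convexity and monotonicity. Lemma 4 and Markov's inequality bound the probability of this event by $(eq^2\sin^{q-2}(\pi\eta))^p$. A union bound using Lemma 3 proves (4).

Let $p=1$, and let $Q$ be an orthogonal map of $\mathbb R^d$ fixing $\mathcal X^\perp$ pointwise. Replace every matrix $W$ that reads the residual stream by $WQ^\top$, and every matrix $W$ that writes to it by $QW$. This preserves the law of Gaussian weights.

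Normalisation commutes with $Q$. By induction through any circuit, each new component output on $Qx$ is $Q$ times the old output on $x$. Margins are preserved because $Qw=w$. The law of $\operatorname{Err}^*(s)$ therefore does not depend on the direction of $T$, and its length is irrelevant. Averaging (4) over the weights finishes the proof. ∎

### A.4 The geometry of feeds

Assume the hypotheses of Theorem 2 from now on. Positive constants $c,C$ may depend on $R,\gamma,J$. “With high probability” means with probability tending to one. We use four standard facts (see Boucheron et al., 2013).

- **(F1)** For $0<t<1$, $\Pr\{|\chi^2_\ell/\ell-1|>t\}\le2e^{-\ell t^2/8}$.
- **(F2)** A centred Gaussian vector with covariance $\Gamma$ has norm at most $\sqrt{\operatorname{tr}\Gamma}+t\sqrt{\|\Gamma\|}$, except with probability $e^{-t^2/2}$.
- **(F3)** The maximum of finitely many centred, jointly Gaussian variables has variance at most their largest variance.
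- **(F4)** If $\ell\to\infty$ such variables satisfy $\mathbb E(Z_i-Z_{i'})^2\ge2-o(1)$ uniformly over distinct pairs, then $\mathbb E\max_iZ_i\ge(1-o(1))\sqrt{2\log\ell}$. This follows by Sudakov–Fernique comparison with independent variables.

Fix a stage, and write $m=m_j$, $k=k_j$ and $b=mk\lambda$. Equation (2) gives

$$cn\le m\le n,\qquad \frac sn\le k\le\frac{Cs}n,\qquad (1-4\gamma)\frac BJ\le b\le\frac BJ. \tag{6}$$

A fan group has between $cn^2/s$ and $n^2/s$ heads. When $s\ge N/\log N$, the logarithm of its size is at most $\lambda$ and at least $(1-o(1))\lambda$.

In the chain case, each band has at least $cN$ heads, of which at most $s=o(N)$ are used. There are at most $N^k=e^{k\lambda}$ chains, and at least $e^{(1-o(1))k\lambda}$ are always available.

In both cases there are at most $e^{k\lambda}$ feeds. A *selection* assigns a feed to each late head of the stage, ignoring availability. There are at most $e^b$ selections.

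A *route* $\omega$ is a single pool head in the fan case, and an entire chain in the chain case. Write $A_\omega$ for its map on $\mathcal X$. There are at most $N^C$ routes.

**Lemma 5.** *Fix $M\in\mathbb R^{p\times q}$ with $\|M\|_F=1$. With high probability:*

*(a) For all but an $o(1)$ fraction of unit vectors $x$, every feed satisfies $\big|\|F_\varphi x\|-1\big|\le C(n\log N)^{-1/2}$.*

*(b) Uniformly over selections, $\Sigma=m^{-1}\sum_v(V_vF_{\varphi_v})^\top V_vF_{\varphi_v}$ has norm at most $1+o(1)$.*

*(c) Uniformly over late heads $v$ and distinct routes, $\|V_v(A_\omega-A_{\omega'})M^\top\|_F^2\ge2-o(1)$.*

*Proof.* Fix a unit $x$ and a feed. For a fan, $\|F_\varphi x\|^2$ is distributed as the product of independent variables $\chi^2_{kd_h}/(kd_h)$ and $\chi^2_d/d$. For a chain, it is a product of $2k=O(1)$ independent normalised chi-square variables, with $d_h$ or $d$ degrees of freedom. In either case, every factor has at least $s\log^2N$ degrees of freedom. By (F1),

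$$\Pr\big\{\big|\|F_\varphi x\|-1\big|>t\big\}\le Ce^{-ct^2s\log^2N},\qquad0<t<1. \tag{7}$$

For (a), note that $k\lambda\le C(s/n)\log N$. Take $t$ to be a sufficiently large multiple of $(n\log N)^{-1/2}$. A union bound over feeds then gives failure probability $O(1/N)$ for each $x$. Integrate over $x$ and apply Markov's inequality.

For (b), fix $t\in(0,1)$, a unit $x$ and a selection. Condition on the early heads. If every $\|F_{\varphi_v}x\|\le1+t$, then $x^\top\Sigma x$ is stochastically dominated by $(1+t)^2\chi^2_{md_h}/(md_h)$. Since $n^2\ge s$, we have $md_h\ge cs\log^2N$. Together with (7), this gives

$$\Pr\{x^\top\Sigma x>(1+t)^3\}\le Cm\,e^{-ct^2s\log^2N}.$$

The sphere has a $t$-net with at most $(3/t)^q$ points. Both $q$ and $b$ are $O(s\log N)$, so a union bound covers all net points and all selections. Hence $\|\Sigma\|\le(1+t)^3/(1-t)^2$ uniformly, with high probability. As $t$ is arbitrary, (b) follows.

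For (c), fix $t\in(0,1)$ and follow a unit $x$ along two distinct routes. At each step, the new weights are independent of the incoming vectors. A shared head preserves the lengths of both vectors and of their difference. Distinct heads preserve both lengths, and make the squared distance equal to the sum of the squared lengths. By (F1), each statement holds up to a factor $1\pm t$, except with probability $Ce^{-ct^2\log^2N}$.

The routes have bounded length and differ somewhere. Applying $V_v$ as well gives $\|V_v(A_\omega-A_{\omega'})x\|^2\ge2-Ct$. Take a union bound over $v$, pairs of routes, and right singular vectors of $M$. These number at most $N^C$ in total. Average over the singular vectors, weighted by their squared singular values, and let $t$ be arbitrarily small. ∎

### A.5 The gain from one stage

**Lemma 6.** *Let $\|M\|_F=1$, with $M$ independent of the stage's weights. Choose feeds greedily to maximise $\langle M,G_v(\varphi)\rangle$. Put $G_v=G_v(\varphi_v)$ and $\Delta=m^{-1/2}\sum_vG_v$. With high probability,*

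$$\langle M,\Delta\rangle\ge(1-o(1))\sqrt{2b},$$

$$\max\Big\{\|\Delta\|_F,\ \Big(\frac1m\sum_v\|G_v\|_F^2\Big)^{1/2}\Big\}\le(1+o(1))(\sqrt D+2\sqrt b).$$

*Proof.* Condition on $M$, the early heads and the late value matrices, and assume Lemma 5(b,c). The $P_v$ remain independent standard Gaussian matrices.

For a given $v$, the route scores $\langle M,P_vV_vA_\omega\rangle$ are jointly Gaussian. Their pairwise differences have the variances bounded in Lemma 5(c). For fans, apply (F4) in each group, sum, and divide by $\sqrt k$. For chains, apply it to the available routes, which depend only on earlier choices. In both cases, the best feed score has mean at least $(1-o(1))\sqrt{2k\lambda}$, conditionally on the earlier $P_{v'}$.

Lemma 5(b) implies $\|V_vF_\varphi\|^2\le2m$ for every feed. By (F3), the best score has conditional variance at most $2m$. The centred scores are martingale differences, so their sum is $O_p(m)$. Since $\lambda\to\infty$, the total score is at least $(1-o(1))m\sqrt{2k\lambda}$ with high probability. This proves the first claim.

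For a fixed selection, both $\Delta$ and the stacked array $m^{-1/2}(G_v)_v$ are centred Gaussian vectors. Each has covariance trace $p\operatorname{tr}\Sigma\le(1+o(1))D$ and covariance norm at most $\|\Sigma\|\le1+o(1)$. Apply (F2) with $t=2\sqrt b$. The failure probability over all selections is at most $2e^be^{-2b}\to0$. ∎

### A.6 Proof of Theorem 2

Since $\lambda\to\infty$ and $q\to\infty$, the logarithm of the right side of (4) is $D(R+\log\sin(\pi\eta)+o(1))$. This proves the lower bound in (5). It remains to analyse the search. The estimates below hold with high probability.

Given $\varepsilon>0$, choose $\alpha>0$ such that $\rho=(1+\alpha)e^{-R}<1$ and

$$\arcsin\rho\le\arcsin(e^{-R})+\pi\varepsilon/2.$$

Put $\xi=16\gamma+6\sqrt\beta$ and $\delta=e^{4R}\xi$. Choose $\gamma$ small and $J$ large enough that

$$\delta\le\min\big\{1,\ \tfrac\varepsilon4(\alpha-\log(1+\alpha))\big\}.$$

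**Step 1: the residual contracts.** Write $h_j=\|T_j\|_F/\sqrt D$, so $h_0=1+o(1)$. The residual $T_j$ is independent of the weights in stage $j$, and $a^2m_j\to2\beta\vartheta^j$. Apply Lemma 6 with $M=T_j/\|T_j\|_F$. Using (6),

$$h_{j+1}^2\le h_j^2-4\beta(1-4\gamma)\vartheta^{j/2}h_j+2\beta\vartheta^j(1+2\sqrt\beta)^2+o(1).$$

Let $y_j=\max\{1,h_j\vartheta^{-j/2}\}$. Because $\beta\le1/4$, replacing $h_j$ by $y_j\vartheta^{j/2}$ does not decrease the right side. Dividing by $\vartheta^{j+1}$ gives

$$y_{j+1}^2\le y_j^2+\frac{2\beta}\vartheta\Big[(y_j-1)^2+8\gamma y_j+4\sqrt\beta+4\beta\Big]+o(1).$$

While $y_j\le2$, it follows that

$$y_{j+1}^2-1\le(1+4\beta)(y_j^2-1)+4\beta\xi+o(1).$$

Induction yields $y_j^2-1\le\xi((1+4\beta)^j-1)+o(1)\le\delta+o(1)$, which also maintains $y_j\le2$. Let $Y=a\sum_vG_v$, summed over all stages. Since $T-Y=T_J$ and $\vartheta^J\le e^{-2R}$,

$$\|T-Y\|_F^2\le(1+\delta+o(1))\,e^{-2R}D. \tag{8}$$

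**Step 2: the residual is evenly spread over readouts.** Given the weights, $Y$ belongs to a set of at most $e^B$ matrices, and this set does not depend on $T$. Apply Lemma 4 to each map $x\mapsto Yx$. Markov's inequality and a union bound show that, except with probability $(eq^2)^{-p}$, all of them satisfy

$$\mathbb E_w\psi(\epsilon_w)\le\frac{B+2p\log(eq^2)}{p(q-2)}=R+o(1).$$

For a linear map, $\pi\epsilon_w$ is the angle between $Y^\top w$ and $T^\top w$. Therefore

$$\|(T-Y)^\top w\|\ge\|T^\top w\|\,e^{-\psi(\epsilon_w)},$$

and this also holds if $Y^\top w=0$. Moreover, $\mathbb E_w\big|\log(\|T^\top w\|^2/q)\big|=o(1)$, because $\mathbb E|\log(\chi_q^2/q)|\to0$.

Set $\zeta_w=e^{2R}\|(T-Y)^\top w\|^2/q$. We have shown that $\mathbb E_w\log\zeta_w\ge-o(1)$, while (8) gives $\mathbb E_w\zeta_w\le1+\delta+o(1)$. Hence

$$\mathbb E_w(\zeta_w-1-\log\zeta_w)\le\delta+o(1).$$

The integrand is nonnegative, and is at least $\alpha-\log(1+\alpha)$ when $\zeta_w\ge1+\alpha$. Outside a set of readouts of measure $\varepsilon/4+o(1)$, we thus have $\zeta_w\le1+\alpha$ and $\|T^\top w\|^2\ge q/(1+\alpha)$. These imply $\|(T-Y)^\top w\|\le\rho\|T^\top w\|$, and so

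$$\epsilon_w\le\frac1\pi\arcsin\rho,\qquad \|Y^\top w\|\ge c\sqrt q. \tag{9}$$

If $p=1$ and $T$ is fixed with norm $\sqrt q$, Step 1 is unchanged and (9) follows directly from (8).

**Step 3: the actual circuit has the same signs.** Let $\mathcal G$ be the set of $x$ satisfying Lemma 5(a) in every stage. It has measure $1-o(1)$. We have $\mathbb E_{w,x}|w^\top G_vx|\le\|G_v\|_F/\sqrt D$. Lemma 6 and Cauchy–Schwarz give $\sum_v\|G_v\|_F\le Cn\sqrt D$. By (3),

$$\mathbb E_{w,x}\Big[\big|\Phi(w,x)-w^\top Yx\big|\,\mathbf 1_{\mathcal G}(x)\Big]\le\frac{Can}{\sqrt{n\log N}}=O\Big(\frac1{\sqrt{\log N}}\Big).$$

A coordinate of $\sqrt q\,x$ has uniformly bounded density. For readouts satisfying (9), it follows that $\Pr_x\{|w^\top Yx|\le t\}\le Ct$. Take $t=(\log N)^{-1/4}$ and apply Markov's inequality to the preceding display. On these readouts, $\Phi(w,x)$ and $w^\top Yx$ have the same sign outside a set of comparisons of measure $o(1)$. Therefore

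$$\operatorname{Err}(m_E)\le\frac1\pi\arcsin\rho+\frac\varepsilon4+o(1)\le\frac1\pi\arcsin(e^{-R})+\varepsilon.\qquad∎$$

### A.7 Searching from labelled examples

Take $K$ independent comparisons with labels $\ell_i=\operatorname{sgn}(w_i^\top Tx_i)$. Let $\mu_q\asymp q^{-1/2}$ be the mean absolute coordinate of a uniform unit vector in $\mathbb R^q$. Define

$$\widehat T=\frac{p\sqrt q}{\mu_qK}\sum_i\ell_iw_ix_i^\top.$$

Given $T$, its mean is $p\,\mathbb E_w[\sqrt q\,ww^\top T/\|T^\top w\|]$, and its total variance is $O(D^2/K)$. We also have $T=p\,\mathbb E_w[ww^\top T]$. Testing the bias against a matrix of unit Frobenius norm and applying Cauchy–Schwarz bounds its norm by

$$\sqrt p\,\Big(\mathbb E_w\big(\sqrt q-\|T^\top w\|\big)^2\Big)^{1/2}=O_p(\sqrt p).$$

Thus $\|\widehat T-T\|_F=o_p(\sqrt D)$ when $K/D\to\infty$. Run the search with $T_0=\widehat T$, which is independent of the weights. Step 1 and the triangle inequality give (8). Steps 2 and 3 apply unchanged.

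### A.8 Scope of the guarantees

The theorems concern zero ablation and one-token linear tasks, so attention patterns play no role. Theorem 1 holds at finite size. Theorem 2 is asymptotic, and we do not claim that its width conditions are necessary. It does not cover masks that retain a constant fraction of all edges. Neither theorem predicts the measured accuracy of a particular discovery method on natural-language benchmarks.
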